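# Learning any matrix product Hamiltonian at the Heisenberg limit without time reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an $n$-qubit Hamiltonian $H$ from black-box access to $e^{-\mathrm iHt}$. Known efficient algorithms that reach the Heisenberg limit assume that $H$ has few terms in a basis known to the learner, an assumption that single-qubit rotations can destroy. We remove it. Our algorithm learns every matrix product operator of bond dimension $D$ to error $\epsilon$ in the normalized trace norm. It uses forward evolution for a total time $\widetilde{\mathcal O}(\operatorname{poly}(n,D)/\epsilon)$ and polynomial computation. It needs no locality, sparsity, or conditioning assumption, and it need not be told $D$. The class contains all Pauli-sparse Hamiltonians and all short sums of arbitrary product operators. We also determine the optimal exponent of $1/\epsilon$ for this class in every normalized Schatten $q$-norm: it is $q$ without time reversal and $\max\{1,q/2\}$ with it. The trace norm is therefore the only Schatten norm in which our main theorem can hold. Finally, if computation is free, every class of Hamiltonians with $b$-bit descriptions can be learned in trace norm from $\widetilde{\mathcal O}(b/\epsilon)$ forward evolution time.

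## 1 Introduction

An experimenter who can run the dynamics of a closed quantum system would like to write down the Hamiltonian that generates it. The usual cost of this task is the total evolution time $t_{\rm total}$. Error $\epsilon$ requires $t_{\rm total}=\Omega(1/\epsilon)$, and algorithms that match this scaling are called Heisenberg limited.

A sequence of works has reduced what such an algorithm must know in advance. Huang, Tong, Fang, and Su [HTFS23] were given the list of interactions. Bakshi, Liu, Moitra, and Tang [BLMT24] found that list for local Hamiltonians. Zhao [Zha25] assumed only that $H$ is a sum of polynomially many Pauli operators. His Heisenberg-limited algorithm uses time reversal, which later work removed [HMG+25, ST25, ACE+25].

One piece of prior knowledge survives in all of these results: a basis in which $H$ is sparse. As [Zha25] points out, the basis is part of the definition of the problem. To see how much this assumes, take
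$$H=\Big(\frac{X+Y+Z}{\sqrt3}\Big)^{\otimes n}.$$
In a rotated frame this is the single term $Z^{\otimes n}$. In the learner's frame it has $3^n$ terms of size $3^{-n/2}$. A Pauli structure learner may correctly return the empty list, although every eigenvalue of $H$ is $\pm1$. Anyonic strings $e^{\mathrm i\phi\sum_jZ_j}$ and generic functions of the total magnetization likewise have exponentially many Pauli terms.

These examples all have little *operator entanglement*, a property that does not refer to any local frame. Is that property alone enough to learn efficiently, at the Heisenberg limit, with time running only forward? We show that it is.

### 1.1 Main results

**Definition 1.1.** An $n$-qubit Hermitian operator $H$ has *bond dimension* at most $D$ if, for each $k$, it can be written as $\sum_{j=1}^DA_j\otimes B_j$, with the $A_j$ acting on the first $k$ qubits and the $B_j$ on the rest.

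Such an operator is a matrix product operator (MPO), specified by $\mathcal O(nD^2)$ numbers. A sum of $m$ product operators, Pauli or not, has $D\le m$ for every ordering of the qubits. Bond dimension is subadditive and submultiplicative. It is unchanged by single-qubit rotations, and it grows only polynomially under conjugation by a one-dimensional circuit of logarithmic depth.

Let $\tau$ denote the normalized trace, so that $\tau(\mathbb I)=1$, and put $\|A\|_q=\tau(|A|^q)^{1/q}$.

**Problem 1.2.** Let $H$ be an unknown traceless $n$-qubit Hamiltonian with $\|H\|\le\Lambda$ and bond dimension at most $D$. Given $\Lambda$, $D$, an accuracy $\epsilon\in(0,\Lambda)$, and access to $e^{-\mathrm iHt}$, output a classical description of a Hermitian $\widehat H$ such that $\|H-\widehat H\|_q\le\epsilon$ with probability at least $1-\delta$.

The trace of $H$ is unobservable, and removing it at most doubles $\Lambda$ and adds one to $D$. Our main case is $q=1$, which has two operational consequences. First, it gives $\tau(OH)$ to within $\epsilon$ for all $\|O\|\le1$ at once, including every Pauli coefficient in every frame. Second, by Proposition 2.1,
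$$\mathbb E_\psi\big\|(e^{-\mathrm iHt}-e^{-\mathrm i\widehat Ht})|\psi\rangle\big\|^2\le2\epsilon t$$
for any ensemble of inputs whose average is maximally mixed.

**Definition 1.3.** A protocol with *discrete control* interleaves queries $e^{-\mathrm iHt_j}\otimes\mathbb I$, where $t_j\ge0$, with gates, measurements, and resets on the system and ancillas. With *time reversal*, it may also take $t_j<0$. In both cases $t_{\rm total}=\sum_j|t_j|$.

These are the two access models of [Zha25]. Neither supplies controlled evolutions.

**Theorem 1.4 (Heisenberg-limited learning without time reversal).** *Problem 1.2 with $q=1$ can be solved under discrete control alone with*
$$t_{\rm total}=\widetilde{\mathcal O}(n^4D^{10}/\epsilon).$$
*The output is an MPO of bond dimension at most $D$. The algorithm uses $\operatorname{poly}(n,D,\Lambda/\epsilon,\log(1/\delta))$ queries, gates, and classical computation.*

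The evolution time depends only polylogarithmically on $\Lambda$, and nothing depends on the smallest Schmidt coefficient of $H$. We have not optimized the powers of $n$ and $D$. The algorithm can also check its own answer, so the promise on $D$ can be dropped.

**Corollary 1.5 (Learning from a norm bound alone).** *There is an algorithm that is not given $D$ and, with probability at least $1-\delta$, learns any traceless $H$ with $\|H\|\le\Lambda$ to error $\epsilon$ in $\|\cdot\|_1$. Its cost is that of Theorem 1.4 for the true bond dimension of $H$. At the same cost it can list all Pauli terms of $H$ of magnitude above $\epsilon$, and none of magnitude at most $\epsilon/2$.*

Zhao also asked whether time reversal gives an information-theoretic advantage in Hamiltonian learning. For matrix product Hamiltonians we determine the advantage in every Schatten norm.

**Theorem 1.6 (Optimal exponents).** *Fix $q\in[1,\infty)$. Let $\kappa=q$ without time reversal and $\kappa=\max\{1,q/2\}$ with it. Problem 1.2 can be solved with polynomial computation and*
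$$t_{\rm total}=\widetilde{\mathcal O}\big(\operatorname{poly}(n,D)\,\Lambda^{\kappa-1}/\epsilon^{\kappa}\big).$$
*Conversely, if $D\ge2$, $\delta\le1/3$, $\epsilon\le\Lambda/32$, and $n\ge q\log_2(\Lambda/\epsilon)$, every protocol needs $t_{\rm total}=\Omega(\Lambda^{\kappa-1}/\epsilon^\kappa)$.*

When $\kappa>1$, the estimate is an MPO with its eigenvalues clipped to $[-\Lambda,\Lambda]$. For $q\ge2$, these exponents were recently found for the easier task of certification [ACC+26], and independently for $q=2$ in [ELZ26]. The new content is that complete and efficient learning attains them.

Our last result shows that bond dimension is needed only to make the computation efficient.

**Theorem 1.7 (Learning from short descriptions).** *Let $\mathcal C$ be any finite set of traceless Hamiltonians of norm at most $\Lambda$. Under discrete control alone, an unknown $H\in\mathcal C$ can be learned to error $\epsilon$ in $\|\cdot\|_1$ with $t_{\rm total}=\log(|\mathcal C|/\delta)\operatorname{polylog}(2\Lambda/\epsilon)/\epsilon$.*

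### 1.2 Related work

| Reference | Hamiltonian class | Error | Time reversal? | $t_{\rm total}$ |
|---|---|---|---|---|
| [Zha25] | $m$ Pauli terms | Pauli $\ell_\infty$ | Yes | $m/\epsilon$ |
| [Zha25] | $m$ Pauli terms | Pauli $\ell_\infty$ | No | $\Lambda^3/\epsilon^4$ |
| [HMG+25] | $m$ Pauli terms | Pauli $\ell_\infty$ | No | $m^2/\epsilon$ |
| [ST25, ACE+25] | $m$ Pauli terms | Pauli $\ell_\infty$ | No | $m/\epsilon$ |
| Here | Bond dimension $D$ | $q=1$ | No | $n^4D^{10}/\epsilon$ |
| Here | Bond dimension $D$ | $q=2$ | Yes | $n^{3/2}D^{7/2}/\epsilon$ |

**Table 1.** Efficient algorithms for nonlocal Hamiltonians, with logarithmic factors suppressed. Both of our error measures dominate the Pauli $\ell_\infty$ error. On Pauli-sparse inputs, the earlier Heisenberg-limited algorithms have smaller prefactors.

**Tensor networks in learning.** Wilde et al. [WKR+22] use tensor network simulation to fit parametrized Hamiltonians to data. Cramer et al. [CPF+10] learn matrix product states in one sweep along the chain. The pseudo-Choi state $(H\otimes\mathbb I)|\Omega\rangle$ of Castaneda and Wiebe [CW23], which is central to [Zha25], is a matrix product state whenever $H$ is an MPO. Tomography on copies of it is a natural approach, but it is subject to the $1/\epsilon^2$ sampling limit. We know of no earlier Heisenberg-limited algorithm for this class in either access model.

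**Learning weighted automata.** An MPO is a weighted automaton over the Pauli alphabet. Our outer loop follows the counterexample-driven learning of such automata [BBB+00], which is related to tensor cross interpolation [OT10] and to query algorithms for low-rank distributions [LM25]. We bound its length with the determinant potential used for linear bandits [APS11]. Our main difficulty is to produce the counterexamples from forward dynamics in time proportional to $1/\epsilon$.

**Time reversal and certification.** Tang and Wright [TW25] showed that amplitude amplification needs inverse queries. Allen et al. [ACC+26] and Escudero Gutiérrez, Lee, and Zur [ELZ26] proved continuous-time analogues, which rule out Heisenberg-limited Frobenius-norm certification from forward evolution. For local Hamiltonians such certification is possible [BCE+26, ST26]. Our Lemma 4.3 achieves it for arbitrary $H$ by passing to the trace norm.

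**Block encoding MPOs.** The tensor-by-tensor construction of Nibbi and Mendl [NM24] can have exponentially large normalization. Our Lemma 3.1 has polynomial normalization for every MPO, at the price of a small trace-norm error. It writes a product of matrices as a block of an inverse, as quantum solvers for differential equations do [Ber14].

### 1.3 Technical overview

#### Contracting the Hamiltonian

For an operator $X$ on the first $k$ qubits, let $H[X]$ be the operator on the remaining qubits obtained by contracting $H$ with $X$. All these operators lie in a space of dimension $D$. Learning an MPO amounts to finding their linear dependencies, one cut at a time.

If $X$ is a state, we can evolve under $H[X]$ by repeatedly resetting the first $k$ qubits to that state. A general $X$ is a difference of two states, and forward evolution cannot subtract. We can record the sign on an ancilla, but the *sum* of the two contractions then also acts, and it masks a small difference. We cancel this background using our current estimate, as in the residual methods of [DOS24, BLMT24, Zha25].

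#### Echoes in place of amplitude amplification

A residual with small trace norm can still have large eigenvalues on a small subspace. Series expansions at times of order $1/\epsilon$ are therefore invalid. We instead compare two forward evolutions interferometrically at all dyadic times up to $1/\epsilon$, spending equal total time at each scale. The resulting click rate controls the trace norm of the difference of the generators. For a suitable pair of generators it is an exactly low-rank quadratic form, whose near-kernel gives the dependencies we want.

#### Using a failed cancellation

The argument so far is circular, because cancelling the background requires a good estimate. We break the circle by alternating two sweeps. A right-to-left sweep fits a model to a stored list of test operators. A left-to-right sweep then tries to certify it.

If the second sweep meets a state whose background has not been cancelled, it fixes the left qubits in that state and examines this background on the remaining, shorter chain. We prove that the sweep must either certify the model or find a test operator that the model mispredicts. Each such operator triples a $D$-dimensional determinant, so only $\widetilde{\mathcal O}(nD)$ rounds occur.

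### 1.4 Discussion

Efficient Heisenberg-limited learning requires neither a known basis nor time reversal. Our guarantee is an average-case one, and Theorem 1.6 shows that this is unavoidable for the class. Several questions remain.

1. What is the optimal dependence on $n$ and $D$? Theorem 1.7, applied to a fine net, suggests a prefactor no larger than $\widetilde{\mathcal O}(nD^2)$.
2. Our control is fast and entangling. Can single-qubit gates, or a time resolution of order $1/\Lambda$, suffice?
3. Is there an efficient algorithm when $H$ is only close to an MPO in trace norm? Operator-norm perturbations much smaller than $1/t_{\rm total}$ are tolerated automatically.

## 2 Background

### 2.1 Notation

We write $\mathcal P$ for the four single-qubit Pauli matrices and $|\Omega\rangle$ for a normalized maximally entangled state. The notation $\widetilde{\mathcal O}$ hides powers of $\log(2nD\Lambda/(\epsilon\delta))$. We treat classical arithmetic and the synthesis of explicitly given gates as exact.

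Every quantum subroutine below estimates a real number and succeeds with probability at least $3/4$. Taking medians reduces the failure probability at logarithmic cost. We analyze each algorithm assuming that all estimates meet their stated accuracy, and take a union bound at the end.

### 2.2 Linear algebra

For a matrix $F$ with $d$ columns, let $|F|=(F^\dagger F)^{1/2}$ and $\|F\|_q=(\operatorname{tr}|F|^q/d)^{1/q}$. These norms are multiplicative under tensor products, and $\|F\|_1\le\|F\|_2\le\|F\|$.

**Proposition 2.1.** *Let $K,C$ be Hermitian, and let $J$ be an isometry from the space of $C$ to that of $K$. For $t\ge0$,*
$$\|e^{-\mathrm iKt}J-Je^{-\mathrm iCt}\|_2^2\le2t\|KJ-JC\|_1.$$

*Proof.* The difference equals $-\mathrm i\int_0^te^{-\mathrm iKs}(KJ-JC)e^{-\mathrm iC(t-s)}\,ds$, so its $1$-norm is at most $t\|KJ-JC\|_1$. Its operator norm is at most $2$. ∎

The next statement finds the near-kernel of a quadratic form from noisy values of its square root. We prove it in Appendix A.

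**Proposition 2.2.** *Let $f(v)=\sqrt{v^{\mathsf T}\Gamma v}$ on $\mathbb R^r$, where $0\preceq\Gamma\preceq b^2\mathbb I$ has rank at most $\rho$, and let $0<\xi\le b$. From $\mathcal O(r^2\log(2b/\xi))$ evaluations of $f$ at chosen unit vectors, each to within $\xi/(200r)$, one can efficiently compute an orthonormal basis of $\mathbb R^r$ that consists of at most $\rho$ "kept" vectors, together with "dropped" vectors satisfying $f(v)\le\xi$.*

### 2.3 Matrix product operators

Let $\mathcal H_{\le k}$ and $\mathcal H_{>k}$ be the real Hilbert spaces of Hermitian operators on the first $k$ and the last $n-k$ qubits, with $\langle A,B\rangle=\tau(AB)$. Operators on no qubits are scalars. For $X\in\mathcal H_{\le k}$, define $H[X]\in\mathcal H_{>k}$ by
$$\langle H[X],B\rangle=\langle H,X\otimes B\rangle\quad\text{for all }B\in\mathcal H_{>k}.$$
The space $\mathcal V_k=\{H[X]:X\in\mathcal H_{\le k}\}$ has dimension at most $D$. For $k<n$,
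$$H[X]=\sum_{P\in\mathcal P}P\otimes H[X\otimes P].\tag{1}$$

An MPO is *explicit* if we hold its tensors. Successive singular value decompositions put an explicit Hermitian MPO $B$ with $\|B\|_2=1$ into *canonical form*. This is a sequence of orthonormal families $\{A^{(k)}_j\}_j\subset\mathcal H_{\le k}$, each no larger than the bond dimension, with $A_1^{(0)}=1$, $A_1^{(n)}=B$, and
$$A^{(k)}_j=\sum_iA^{(k-1)}_i\otimes W^{(k)}_{ij}\tag{2}$$
for known single-qubit operators $W^{(k)}_{ij}$.

Any Hermitian $A$ with $\|A\|_2=1$ splits as
$$A=w_+S_+-w_-S_-,\qquad w_\pm=\frac{1\pm\tau(A)}2,\qquad S_\pm=\frac{(\mathbb I\pm A)^2}{4w_\pm},\tag{3}$$
where we take $S_\pm=\mathbb I$ if $w_\pm=0$. Here $w_\pm\ge0$, $w_++w_-=1$, $S_\pm\succeq0$, and $\tau(S_\pm)=1$. The state proportional to $S_\pm$ is a marginal of the pseudo-Choi state $((\mathbb I\pm A)\otimes\mathbb I)|\Omega\rangle$. If $A$ is an explicit MPO, this is a known matrix product state and has a polynomial-size preparation circuit [SSV+05].

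**Definition 2.3.** A *density* on the first $k$ qubits is a tensor product, over consecutive blocks, of operators $S_\pm$ obtained from explicit MPOs of bond dimension at most $2D$. A *probe* is an operator $\alpha\otimes A$, where $\alpha$ is a density and $A$ is such an MPO on the next block, with $\|A\|_2=1$. Blocks may be empty.

For a density $\alpha$, the state $\alpha/2^k$ can be prepared efficiently. Every probe $X$ satisfies $\|H[X]\|\le\Lambda$, by (3).

### 2.4 Block encodings

A unitary *block encodes* $M$ with normalization $a$ if its top-left block is $M/a$. Block encodings can be combined linearly, and a block-encoded Hermitian operator can be simulated with cost polynomial in $at$ and the inverse error [GSLW19]. We also use regularized inversion.

**Proposition 2.4** ([GSLW19, Corollaries 18 and 67]). *Let $M=U\Sigma V^\dagger$ be a singular value decomposition of a matrix block encoded with normalization $a\ge1$, and let $\sigma_0,\zeta\in(0,1/2]$. There is a real function $g$ with $|g|\le2/\sigma_0$ on $[0,a]$ and $|g(\sigma)-1/\sigma|\le\zeta$ on $[\sigma_0,a]$, such that $Vg(\Sigma)U^\dagger$ can be block encoded with normalization $2/\sigma_0$. The circuit makes $\mathcal O((a/\sigma_0)\log(1/(\sigma_0\zeta)))$ calls to the encoding of $M$ and its inverse.*

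We apply this only to known circuits, so it involves no time reversal of $H$.

## 3 Evolving under contracted Hamiltonians

### 3.1 Block encoding an MPO in trace norm

Our intermediate estimates have bounded $2$-norm, but their operator norms may be exponentially large. We can nevertheless simulate them on average.

**Lemma 3.1.** *Let $B$ be an explicit Hermitian MPO on $n$ qubits with bond dimension at most $D$ and $\|B\|_2=1$, and let $\zeta\in(0,1)$. We can construct a block encoding of a Hermitian $B'$ with $\|B-B'\|_1\le\zeta$, whose normalization and size are $\operatorname{poly}(n,D,1/\zeta)$.*

*Proof.* Take the canonical form (2). Introduce a register with one basis vector $|k,j\rangle$ for each $A_j^{(k)}$, so its dimension is $s\le(n+1)D$. Define
$$M=\mathbb I-\sum_{k,i,j}|k-1,i\rangle\langle k,j|\otimes W^{(k)}_{ij}.$$
The Pauli coefficients of each $W_{ij}^{(k)}$ are at most $1$ in magnitude. Hence $M$ has an efficient block encoding with normalization $\mathcal O(nD^2)$.

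The sum in $M$ is nilpotent, so $M^{-1}$ is a finite geometric series. Its $((k,i),(l,j))$ block vanishes for $k>l$. For $k\le l$, this block is the operator $W^{(k,l)}_{ij}$ in the expansion $A^{(l)}_j=\sum_iA^{(k)}_i\otimes W^{(k,l)}_{ij}$. In particular, the $((0,1),(n,1))$ block is $B$. Orthonormality gives $\sum_i\|W^{(k,l)}_{ij}\|_2^2=1$. The singular values of $M$ therefore satisfy
$$\sum_\sigma\sigma^{-2}\le s^22^n.$$

Apply Proposition 2.4 with accuracy $\zeta/2$ and $\sigma_0=\zeta/(6s^2)$. Split $Vg(\Sigma)U^\dagger-M^{-1}$ according to whether $\sigma\ge\sigma_0$. The part with $\sigma\ge\sigma_0$ has operator norm at most $\zeta/2$. For $\sigma<\sigma_0$ we have $|g(\sigma)-1/\sigma|\le3/\sigma\le3\sigma_0/\sigma^2$. The other part thus has unnormalized trace norm at most $3\sigma_0s^22^n=2^n\zeta/2$.

Passing to a block increases neither norm. So the $((0,1),(n,1))$ block of $Vg(\Sigma)U^\dagger$ is within $\zeta$ of $B$ in $\|\cdot\|_1$. Let $B'$ be its Hermitian part. ∎

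### 3.2 Simulation from forward queries

A *residual at cut $k$* is an operator $G=H[\alpha]-B$, where $\alpha$ is a density on the first $k$ qubits and $B\in\mathcal H_{>k}$ is an explicit MPO with bond dimension at most $D$ and $\|B\|_2\le2\Lambda$. Note that $\|G\|_2\le3\Lambda$.

**Lemma 3.2.** *Let $G_1,\dots,G_p$ be residuals at cut $k$. Let $M_1,\dots,M_p\succeq0$ be known matrices on an ancilla of dimension $R$, and put $\mu=\sum_i\|M_i\|$. Suppose the ancilla starts in a known pure state and the last $n-k$ qubits start maximally mixed. Then evolution under $\sum_iM_i\otimes G_i$ for time $t$ can be simulated to trace distance $\beta$ with forward evolution time $\mu t$ and $\operatorname{poly}(n,D,p,R,1+\Lambda\mu t,1/\beta)$ gates and queries.*

*Proof.* Write $G_i=H[\alpha_i]-B_i$. By Lemma 3.1 and rescaling, we may replace each $B_i$ by a block-encoded $B_i'$ with $\|B_i-B_i'\|_1\le\zeta$. By Proposition 2.1, this moves the purified output by squared distance at most $2tR\mu\zeta$. It suffices to take $\zeta\le\beta^2/(8tR\mu)$.

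For the unknown terms we combine Pauli-twirl controlization [OKTM23, Zha25] with repeated interactions, as in [LMR14]. Let $\Pi$ be a projector on the ancilla, and consider the following step.

1. Prepare $\alpha_i/2^k$ on the first $k$ qubits, and draw a uniformly random $n$-qubit Pauli operator $P$.
2. Apply $e^{-\mathrm iHs}$, conjugated by $\Pi\otimes\mathbb I+(\mathbb I-\Pi)\otimes P$.
3. Discard the first $k$ qubits.

Since $\mathbb E[PHP]=\tau(H)\mathbb I=0$, the averaged channel is
$$\varrho\mapsto\varrho-\mathrm is\,[\Pi\otimes H[\alpha_i],\varrho]$$
up to $\mathcal O(s^2\Lambda^2)$ in diamond norm.

Each $M_i$ is a nonnegative combination of at most $R$ nested spectral projectors, with weights summing to $\|M_i\|$. Divide $t$ into $N$ intervals. In each interval, apply the step above for every $i$ and every such projector, for the correspondingly weighted time, and simulate the known terms $-M_i\otimes B_i'$. If $a$ bounds the normalizations of the $B_i'$, the total error is $\mathcal O(\mu^2t^2(\Lambda+a)^2/N)$. A polynomial $N$ suffices, and the query durations sum to $\mu t$. ∎

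### 3.3 Parameter estimation

Shin and Tong [ST26] measure a Pauli coefficient as a difference of two energies. By (3), the same idea applies to MPOs.

**Lemma 3.3.** *Let $X\in\mathcal H_{\le k}$ be a probe, and let $B\in\mathcal H_{>k}$ be an explicit MPO with bond dimension at most $D$ and $\|B\|_2=1$. We can estimate $\langle H[X],B\rangle$ to within $\gamma\le\Lambda$ with forward evolution time $\mathcal O(1/\gamma)$ and polynomial computation.*

*Proof.* Write $X=\alpha\otimes A$ and apply (3) to $A$ and $B$. This expresses $X\otimes B$ as a signed combination of four densities $\omega$ on all $n$ qubits, with total weight $1$. Each $H[\omega]$ is a scalar in $[-\Lambda,\Lambda]$. Lemma 3.2 with $k=n$ and $M=|1\rangle\langle1|$ applies the relative phase $e^{-\mathrm itH[\omega]}$ to a qubit in time $t$. Robust phase estimation [KLY15] finds this scalar to within $\gamma$ in total time $\mathcal O(1/\gamma)$. ∎

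## 4 Measuring the trace norm with echoes

Fix an energy scale $\eta>0$ and an integer $L\ge1$. Let
$$\mathcal T=\{2^{-j}/\eta:0\le j<L\},\qquad t_0=\min\mathcal T.$$
For $K,C,J$ as in Proposition 2.1, define the *echo*
$$Q(K,C,J)=\sum_{t\in\mathcal T}\frac1t\,\|e^{-\mathrm iKt}J-Je^{-\mathrm iCt}\|_2^2.$$

### 4.1 The echo inequality

The next lemma involves no operator norms. Its Cauchy–Schwarz step is in the spirit of the Powers–Størmer inequalities [PS70].

**Lemma 4.1.** *Let $C$ act on $\mathbb C^d$, and put $F=KJ-JC$ and $Q=Q(K,C,J)$. Then $Q\le2L\|F\|_1$, and*
$$\|F\|_1^2\le3\big(Q+t_0\|F\|_2^2\big)\Big(\frac{\operatorname{tr}|K|+\operatorname{tr}|C|}d+\eta\Big).\tag{4}$$

*Proof.* The first claim follows from Proposition 2.1. For the second, we show that every real $x$ satisfies
$$h(x):=\sum_{t\in\mathcal T}\frac{4\sin^2(xt/2)}t+t_0x^2\ \ge\ \frac{x^2}{3(|x|+\eta)}.\tag{5}$$
If $|x|t_0>\pi$, the term $t_0x^2$ is enough. Otherwise let $t$ be the largest element of $\mathcal T$ with $|x|t\le\pi$. Its summand is at least $4x^2t/\pi^2$. Either $t=1/\eta$ or $2|x|t>\pi$, so $t\ge1/(|x|+\eta)$. This proves (5).

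Write all matrices in eigenbases of $K$ and $C$, with eigenvalues $k_a$ and $c_b$, and put $x_{ab}=k_a-c_b$. Then $F_{ab}=x_{ab}J_{ab}$, and (5) gives
$$Q+t_0\|F\|_2^2=\frac1d\sum_{a,b}h(x_{ab})|J_{ab}|^2\ge\frac1{3d}\sum_{a,b}\frac{|F_{ab}|^2}{|x_{ab}|+\eta}.$$
Let $F=U|F|$ be a polar decomposition, so that $\operatorname{tr}|F|=\sum_{a,b}\overline{U_{ab}}F_{ab}$. By Cauchy–Schwarz,
$$(\operatorname{tr}|F|)^2\le\sum_{a,b}\frac{|F_{ab}|^2}{|x_{ab}|+\eta}\cdot\sum_{a,b}|U_{ab}|^2\big(|k_a|+|c_b|+\eta\big).$$
Every row and column of the contraction $U$ has length at most $1$. The last sum is therefore at most $\operatorname{tr}|K|+\operatorname{tr}|C|+\eta d$. Dividing by $d^2$ gives (4). ∎

**Lemma 4.2.** *Let $J=|v\rangle\otimes\mathbb I$ for a known unit vector $v$ of an ancilla. Suppose that, with one further control qubit, the operator*
$$|0\rangle\langle0|\otimes K+|1\rangle\langle1|\otimes\mathbb I\otimes C$$
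*has the form in Lemma 3.2, with weight $\mu$. Then $\sqrt{Q(K,C,J)}$ can be estimated to within $\gamma$ with forward evolution time $\mathcal O(\mu L(\gamma^{-2}+\eta^{-1}))$, in $\mathcal O((\gamma^{-2}+\eta^{-1})/t_0)$ experiments.*

*Proof.* Start the control in $|+\rangle$, the ancilla in $|v\rangle$, and the remaining qubits maximally mixed. Evolve for time $t$ and measure the control in the $|\pm\rangle$ basis. The outcome $-$ has probability $\frac14\|e^{-\mathrm iKt}J-Je^{-\mathrm iCt}\|_2^2$.

Let $T$ be the least integer multiple of $1/\eta$ that is at least $64/\gamma^2$. Run this experiment $T/t$ times for each $t\in\mathcal T$. The total number $Y$ of $-$ outcomes has mean $y=TQ/4$ and variance at most $y$. If $y>0$, then
$$\mathbb E(\sqrt Y-\sqrt y)^2\le\mathbb E(Y-y)^2/y\le1,$$
and if $y=0$ then $Y=0$. Thus $|2\sqrt{Y/T}-\sqrt Q|\le8/\sqrt T\le\gamma$ with probability at least $15/16$. Choose the simulation errors in Lemma 3.2 to sum to $1/16$. This does not affect the evolution time, which is $\mu LT$. ∎

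### 4.2 Testing a residual

**Lemma 4.3.** *Assume $9\Lambda^2t_0\le\eta$. With forward evolution time $\mathcal O(L/\eta)$, we can label a residual $G$ as "large" or "small" so that*
$$\text{large}\ \Rightarrow\ \|G\|_1\ge2\eta,\qquad\text{small}\ \Rightarrow\ \|G\|_1\le52L\eta.$$
*No assumption on the bond dimension of $H$ is needed.*

*Proof.* Let $Q=Q(G,0,\mathbb I)$. Estimate $\sqrt Q$ to within $\sqrt{L\eta}$, and answer "large" if the estimate is at least $3\sqrt{L\eta}$. In that case $Q\ge4L\eta$, so $\|G\|_1\ge2\eta$ by Lemma 4.1. Otherwise $Q\le16L\eta$. Then (4) gives $\|G\|_1^2\le51L\eta(\|G\|_1+\eta)$, which implies $\|G\|_1\le52L\eta$. ∎

### 4.3 Finding linear dependencies

We now find dependencies among *differences* of residuals, although Lemma 3.2 allows only positive combinations.

**Lemma 4.4.** *For $j=1,\dots,r$, let $G_{j+}$ and $G_{j-}$ be residuals at a common cut with $\|G_{j\pm}\|_1\le52L\eta$. Let $w_{j\pm}\ge0$ be known weights with $w_{j+}+w_{j-}=1$, and put*
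$$F_j=w_{j+}G_{j+}-w_{j-}G_{j-},\qquad F(v)=\sum_jv_jF_j.$$
*Suppose the $F_j$ span a space of dimension at most $\rho$. Let $0<\theta\le\eta$ and $\xi^2=\theta^2/(1000r^2L\eta)$, and assume $9r\Lambda^2t_0\le\xi^2$. Then we can find an orthonormal basis of $\mathbb R^r$ with at most $\rho$ kept vectors, whose other vectors satisfy $\|F(v)\|_1\le\theta$. The forward evolution time is $r^7\eta/\theta^2$, up to powers of $L$ and logarithmic factors.*

*Proof.* Take an ancilla with basis $|0\rangle,\dots,|r\rangle$ and let $\Xi_j=|j\rangle\langle0|+|0\rangle\langle j|$. Define
$$C=\sum_{j,\pm}w_{j\pm}G_{j\pm},\qquad K=\sum_{j,\pm}w_{j\pm}(\mathbb I\pm\Xi_j)\otimes G_{j\pm}=\mathbb I\otimes C+\sum_j\Xi_j\otimes F_j.$$
The hypothesis of Lemma 4.2 holds with the positive matrices $M_{j\pm}=w_{j\pm}(\mathbb I\pm|0\rangle\langle0|\otimes\Xi_j)$, so $\mu\le2r$. For $v\in\mathbb R^r$, let $J_v=\sum_{j=1}^rv_j|j\rangle\otimes\mathbb I$. Then
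$$KJ_v-J_vC=|0\rangle\otimes F(v).$$

Since $J_v$ is linear in $v$, the function $Q(v)=Q(K,C,J_v)$ is a positive semidefinite quadratic form. Lemma 4.1 gives $Q(v)\le2L\|F(v)\|_1\le104\sqrt rL^2\eta$ for unit $v$. In particular $Q(v)=0$ whenever $F(v)=0$, so the form has rank at most $\rho$. Apply Proposition 2.2 to $\sqrt{Q(v)}$ with threshold $\xi$, using Lemma 4.2 for the evaluations.

A dropped vector satisfies $Q(v)\le\xi^2$ and $t_0\|F(v)\|_2^2\le9r\Lambda^2t_0\le\xi^2$. Since $\operatorname{tr}(\mathbb I\pm\Xi_j)=r+1$, the last factor in (4) is at most $52r(r+2)L\eta+\eta\le157r^2L\eta$. Hence
$$\|F(v)\|_1^2\le6\xi^2\cdot157r^2L\eta\le\theta^2.$$
Up to the suppressed factors, there are $r^2$ evaluations, each of cost $\mu r^2/\xi^2$. This gives the stated time. ∎

## 5 Structure learning without time reversal

### 5.1 The algorithm

Set
$$\eta=\epsilon,\qquad\theta=\frac\epsilon{32nD},\qquad\nu=\frac\epsilon{140nD^2},\qquad L=\lceil c\log(2nD\Lambda/\epsilon)\rceil.$$
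For $r\le8D$, the conditions on $t_0$ in Lemmas 4.3 and 4.4 hold once $2^L/L$ exceeds a fixed multiple of $n^2D^5\Lambda^2/\epsilon^2$. We choose the absolute constant $c$ accordingly.

The algorithm keeps a list $\mathcal L_k$ of probes at each cut. Its model is a sequence of subspaces $\mathcal W_k\subseteq\mathcal H_{>k}$, with orthonormal bases $\mathcal B_k$ and orthogonal projections $\Pi_k$.

---

**Algorithm 1.** Learning a matrix product Hamiltonian.

Start with $\mathcal L_0,\dots,\mathcal L_{n-1}$ empty, and repeat the following round.

1. **Fit.** Set $\mathcal B_n=\{1\}$. For $k=n-1,\dots,0$, apply Proposition 2.2, with rank $D$ and threshold $\nu$, to
$$f(B)^2=\sum_{X\in\mathcal L_k}\langle H[X],B\rangle^2$$
on the span of $\{P\otimes B':P\in\mathcal P,\ B'\in\mathcal B_{k+1}\}$. Let $\mathcal B_k$ be the kept operators and $\mathcal D_k$ the dropped ones.

2. **Check.** Set $\alpha=1$ and $\mathcal A=\{1\}$. For $k=0,\dots,n-1$:

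   (a) Estimate $\langle H[\alpha\otimes A],B\rangle$ to within $\nu$ for all $A\in\mathcal A$ and $B\in\mathcal D_k$. If an estimate exceeds $3\nu$ in magnitude, append one such $\alpha\otimes A$ to $\mathcal L_k$ and begin a new round.

   (b) List $\{A\otimes P:A\in\mathcal A,\ P\in\mathcal P\}$ as $A_1,\dots,A_r$, and split each as $A_j=w_{j+}S_{j+}-w_{j-}S_{j-}$ by (3). Find $B_{j\pm}\in\mathcal W_{k+1}$ within $\nu$ of $\Pi_{k+1}H[\alpha\otimes S_{j\pm}]$ in $\|\cdot\|_2$. Put $G_{j\pm}=H[\alpha\otimes S_{j\pm}]-B_{j\pm}$.

   (c) Test every $G_{j\pm}$ by Lemma 4.3. If one is large, set $\alpha\leftarrow\alpha\otimes S_{j\pm}$ for that index, set $\mathcal A\leftarrow\{1\}$, and go to the next $k$.

   (d) Otherwise apply Lemma 4.4 with $\rho=2D$. Replace $\mathcal A$ by the operators $A(v)=\sum_jv_jA_j$ for the kept vectors $v$.

3. **Return** an $\widehat H\in\mathcal W_0$ with $\|\widehat H-\Pi_0H\|_2\le\nu$.

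---

We first check that each call is legitimate. The form in step 1 has rank at most $D$, because every $H[X]$ lies in $\mathcal V_k$. Thus $|\mathcal B_k|\le D$ and $|\mathcal D_k|\le4D$. The spaces $\mathcal W_k$ are built recursively from one another, so the elements of $\mathcal W_k$ and $\mathcal D_k$ are explicit MPOs of bond dimension at most $D$.

Likewise, $\mathcal A$ is always an orthonormal family of at most $2D$ explicit MPOs of bond dimension at most $2D$. They act on the qubits between the end of $\alpha$ and the current cut. Hence $r\le8D$, and Lemma 3.3 supplies every inner product and projection that the algorithm needs. In step 2(b), $\|B_{j\pm}\|_2\le\Lambda+\nu\le2\Lambda$, so the $G_{j\pm}$ are residuals. In step 2(d) all of them are small, and
$$F_j=H[\alpha\otimes A_j]-(w_{j+}B_{j+}-w_{j-}B_{j-})$$
lies in $\mathcal V_{k+1}+\mathcal W_{k+1}$, which has dimension at most $2D$.

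### 5.2 Correctness

**Lemma 5.1.** *If a round reaches step 3, then $\|H-\widehat H\|_1\le\epsilon$.*

*Proof.* Define $R_k[X]=H[X]-\Pi_kH[X]$. The operators in $\mathcal B_k\cup\mathcal D_k$ form an orthonormal basis of $\operatorname{span}(\mathcal P)\otimes\mathcal W_{k+1}$. Together with (1), this gives
$$R_k[X]=\sum_{P\in\mathcal P}P\otimes R_{k+1}[X\otimes P]+\sum_{B\in\mathcal D_k}\langle H[X],B\rangle B.\tag{6}$$

Let $\alpha$ have its final value in this round, and let $k_0$ be the number of qubits on which it acts. Every iteration with $k\ge k_0$ executed step 2(d). For $k_0\le k\le n$, let $\mathcal A_k$ be the family $\mathcal A$ at cut $k$, and put
$$E_k=\sum_{A\in\mathcal A_k}A\otimes R_k[\alpha\otimes A].$$
Then $E_{k_0}=R_{k_0}[\alpha]$. Also $E_n=0$, because $\Pi_n$ is the identity.

Substitute (6) into $E_k$. The sum $\sum_jA_j\otimes R_{k+1}[\alpha\otimes A_j]$ is invariant under an orthogonal change of basis in $j$, and its kept part is $E_{k+1}$. Therefore
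$$E_k-E_{k+1}=\sum_{v\text{ dropped}}A(v)\otimes R_{k+1}[\alpha\otimes A(v)]+\sum_{A\in\mathcal A_k,\ B\in\mathcal D_k}\langle H[\alpha\otimes A],B\rangle\,A\otimes B.$$

Consider the first sum, which has at most $8D$ terms. Step 2(b) ensures $\|F_j-R_{k+1}[\alpha\otimes A_j]\|_2\le\nu$. Since $\|A(v)\|_1\le\|A(v)\|_2=1$, each term has $1$-norm at most $\theta+\sqrt{8D}\,\nu$. The second sum has at most $8D^2$ orthonormal terms. Their coefficients are at most $4\nu$ in magnitude, because step 2(a) did not end the round. Hence
$$\|E_k-E_{k+1}\|_1\le8D(\theta+\sqrt{8D}\,\nu)+12D\nu\le8D\theta+35D^2\nu=\frac\epsilon{2n}.$$
Summing over $k$ gives $\|R_{k_0}[\alpha]\|_1\le\epsilon/2$.

Suppose $k_0>0$. Then $\alpha$ was set in step 2(c), after a residual within $\nu$ of $R_{k_0}[\alpha]$ was found to be large. This forces $\|R_{k_0}[\alpha]\|_1\ge2\epsilon-\nu>\epsilon/2$, a contradiction. So $k_0=0$ and $\|H-\Pi_0H\|_1\le\epsilon/2$. Step 3 adds at most $\nu$. ∎

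### 5.3 Heisenberg-limited analysis

**Lemma 5.2.** *Each list $\mathcal L_k$ receives $\mathcal O(D\log(D\Lambda/\nu))$ probes.*

*Proof.* Regard $h_X=H[X]$ as a vector in $\mathcal V_k$, of length at most $\Lambda$. On this space define
$$\Sigma=\nu^2\mathbb I+\sum_{X\in\mathcal L_k}h_Xh_X^{\mathsf T}.$$
Suppose a probe with vector $h$ is about to be appended because of $B\in\mathcal D_k$. Let $b$ be the projection of $B$ onto $\mathcal V_k$. Step 1 gives $b^{\mathsf T}\Sigma b\le2\nu^2$, while step 2(a) gives $|h^{\mathsf T}b|>2\nu$. By Cauchy–Schwarz, $h^{\mathsf T}\Sigma^{-1}h>2$.

Appending the probe therefore multiplies $\det\Sigma$ by $1+h^{\mathsf T}\Sigma^{-1}h>3$. After $s$ probes we have $3^s\le(1+s\Lambda^2/\nu^2)^D$, which implies the bound. ∎

*Proof of Theorem 1.4.* Every round either returns or appends a probe. By Lemma 5.2 there are $\widetilde{\mathcal O}(nD)$ rounds, and by Lemma 5.1 the output is correct. The evolution time per cut and per round is as follows.

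- Step 1 evaluates $f$ a total of $\widetilde{\mathcal O}(D^2)$ times. Each evaluation needs $\widetilde{\mathcal O}(D)$ inner products to precision $\widetilde\Omega(\nu/D^{3/2})$. The cost is $\widetilde{\mathcal O}(nD^{13/2}/\epsilon)$.
- Steps 2(a), 2(b), and 3 need $\mathcal O(D^2)$ inner products to precision $\nu/\sqrt D$. The cost is $\widetilde{\mathcal O}(nD^{9/2}/\epsilon)$.
- Step 2(c) costs $\widetilde{\mathcal O}(D/\epsilon)$.
- Step 2(d) costs $\widetilde{\mathcal O}(D^7\epsilon/\theta^2)=\widetilde{\mathcal O}(n^2D^9/\epsilon)$.

Multiplying by $n$ cuts and $\widetilde{\mathcal O}(nD)$ rounds gives $\widetilde{\mathcal O}(n^4D^{10}/\epsilon)$. Since $2^L=\operatorname{poly}(nD\Lambda/\epsilon)$, there are polynomially many experiments. Each has polynomial size by Lemma 3.2.

Until some estimate fails, the algorithm requests at most $N=\operatorname{poly}(n,D,\log(2\Lambda/\epsilon))$ estimates. Boost each to conditional failure probability $\delta/N$, and abort if the resource bounds above are exceeded. A union bound completes the proof. ∎

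*Proof of Corollary 1.5.* Choose $L'=\mathcal O(\log(2\Lambda/\epsilon))$ so that Lemma 4.3 applies with $L'$ scales and $\eta=\epsilon/(52L')$. For $D'=1,2,4,\dots$, run Theorem 1.4 with bond dimension $D'$ and accuracy $\eta$. Reject the run if it aborts or if $\|\widehat H\|_2>2\Lambda$. Otherwise test the residual $H-\widehat H$ at cut $0$, and stop if it is small. Allow failure probability $\delta/(4D')$ for each run and each test.

An accepted estimate has error at most $52L'\eta=\epsilon$. Once $D'$ reaches the true bond dimension, the error is at most $\eta$, so the test cannot answer "large". The costs sum geometrically.

For the Pauli terms, learn to accuracy $\epsilon/4$ and list the coefficients of $\widehat H$ that exceed $3\epsilon/4$ in magnitude. To find them, extend Pauli prefixes one qubit at a time, and discard any prefix whose total squared coefficient weight is at most $(3\epsilon/4)^2$. These weights are computed by contracting the MPO, and $\mathcal O(\Lambda^2/\epsilon^2)$ prefixes survive at each length. ∎

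## 6 Other norms and the role of time reversal

### 6.1 Structure learning with time reversal

With time reversal, amplitude estimation on pseudo-Choi states replaces the echoes, and one sweep is enough.

**Proposition 6.1.** *With time reversal, Problem 1.2 with $q=2$ can be solved with $t_{\rm total}=\widetilde{\mathcal O}(n^{3/2}D^{7/2}/\epsilon)$ and polynomial computation.*

*Proof.* The operator $H$ can be block encoded with normalization $\pi\Lambda$, to any inverse-polynomial relative accuracy, from logarithmically many controlled calls to $e^{\pm\mathrm iH/(2\Lambda)}$ [GSLW19, Corollary 71]. Controlization supplies these calls with no overhead in evolution time [Zha25].

Apply the encoding to $|\Omega\rangle$, and project the first $k$ qubit pairs onto the pseudo-Choi state of an explicit MPO $A\in\mathcal H_{\le k}$ with $\|A\|_2=1$. The resulting amplitude is $\|H[A]\|_2/(\pi\Lambda)$. Amplitude estimation [BHMT02] therefore gives $\|H[A]\|_2$ to within $\gamma$ in evolution time $\widetilde{\mathcal O}(1/\gamma)$.

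Start from $\mathcal A_0=\{1\}$. On the span of $\{A\otimes P:A\in\mathcal A_k,\ P\in\mathcal P\}$, the form $\|H[\cdot]\|_2^2$ has rank at most $D$. Apply Proposition 2.2 with $\xi=\epsilon/(4\sqrt{nD})$, and let $\mathcal A_{k+1}$ be the kept operators.

The operators $H_k=\sum_{A\in\mathcal A_k}A\otimes H[A]$ are orthogonal projections of $H$ onto decreasing subspaces. Hence $\|H-H_n\|_2^2\le4nD\xi^2=\epsilon^2/4$. Finally, estimate the at most $D$ coefficients of $H_n$ to within $\epsilon/(2\sqrt D)$ by Lemma 3.3. The dominant cost is $\widetilde{\mathcal O}(n\cdot D^2\cdot D/\xi)$. ∎

### 6.2 Optimal exponents

*Proof of Theorem 1.6.* **Upper bounds.** Let $\overline H$ be $\widehat H$ with its eigenvalues clipped to $[-\Lambda,\Lambda]$. In an eigenbasis of $\widehat H$, the diagonal entries of $H$ lie in that interval. Taking the diagonal does not increase Schatten norms, so $\|\widehat H-\overline H\|_p\le\|\widehat H-H\|_p$. For $p\le q$ it follows that
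$$\|H-\overline H\|_q^q\le(2\Lambda)^{q-p}\big(2\|H-\widehat H\|_p\big)^p.$$
Without time reversal, use Theorem 1.4 and $p=1$. With time reversal and $q>2$, use Proposition 6.1 and $p=2$. For $q\le2$, Proposition 6.1 applies directly.

**Lower bounds.** We use search with an unknown energy, whose hardness without inverses is due to [ACC+26]; see also [TW25, ELZ26]. We give a short proof for an instance of bond dimension $2$.

Let $N$ be the largest power of two strictly below $(\Lambda/(8\epsilon))^q$, so $2\le N\le2^n$. For a string $x$ on the first $\log_2N$ qubits and $E\in[\Lambda/2,\Lambda]$, put
$$H_{x,E}=E\big(|x\rangle\langle x|\otimes\mathbb I-\mathbb I/N\big).$$
This is a valid input, and $\|H_{x,E}\|_q\ge\Lambda N^{-1/q}/4>2\epsilon$. A learner therefore distinguishes each $H_{x,E}$ from $0$.

Let the protocol use total time at most $T$. Purify it, ignore the unobservable identity term, and pass to the interaction picture of its gates. (See [ELZ26, Section 2.3.1] for adaptively chosen durations.) Under $H=0$ its state is a constant $\psi_0$. Under $H_{x,E}$ it obeys
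$$\mathrm i\dot\psi=E\,\Pi_x(s)\psi,\qquad\psi(0)=\psi_0,\qquad0\le s\le T,$$
where the projectors $\Pi_x(s)$ do not depend on $E$ and satisfy $\sum_x\Pi_x(s)\preceq\mathbb I$. With time reversal the generator also carries a sign. Success requires $\|\psi(T)-\psi_0\|\ge1/3$.

With time reversal, the hybrid argument of [FG98] gives $\|\psi(T)-\psi_0\|\le\Lambda\int_0^T\|\Pi_x\psi_0\|\,ds$. Averaging over $x$ yields $T\ge\sqrt N/(3\Lambda)$, which is the claim for $q\ge2$. For $q<2$, distinguishing $0$ from $3\epsilon Z_1$ already takes time $\Omega(1/\epsilon)$.

Without time reversal, fix $x$ and let $g(E)=\langle\psi_0|\psi(T)\rangle$ for complex $E$. This function is entire. It satisfies $|g|\le1$ when $\operatorname{Im}E\le0$, because the evolution is then contractive. Success gives $1-\operatorname{Re}g\ge1/18$ on $[\Lambda/2,\Lambda]$. By the Poisson formula,
$$1-\operatorname{Re}g(-\mathrm i\Lambda)=\int_{\mathbb R}\frac{\Lambda\,(1-\operatorname{Re}g(E))}{\pi(E^2+\Lambda^2)}\,dE\ge\frac1{72\pi}.$$
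Let $\phi$ be the solution for $E=-\mathrm i\Lambda$, so $\dot\phi=-\Lambda\Pi_x\phi$. Define
$$a_x=\int_0^T\|\Pi_x\psi_0\|^2ds,\qquad b=\int_0^T\operatorname{Re}\langle\psi_0|\Pi_x|\phi\rangle\,ds,\qquad c=\int_0^T\|\Pi_x\phi\|^2ds.$$
Differentiating in $s$ shows that $1-\operatorname{Re}g(-\mathrm i\Lambda)=\Lambda b$ and $\|\psi_0-\phi(T)\|^2=2\Lambda(b-c)$. Thus $c\le b$. Cauchy–Schwarz gives $b^2\le a_xc\le a_xb$, so $a_x\ge b\ge1/(72\pi\Lambda)$. Since $\sum_xa_x\le T$, we conclude that
$$T\ge\frac N{72\pi\Lambda}=\Omega(\Lambda^{q-1}/\epsilon^q).\qquad∎$$

## 7 Learning from short descriptions

*Proof of Theorem 1.7.* We maintain $\widehat H\in\mathcal C$ with $\|H-\widehat H\|_1\le\eta$, starting from $\eta=2\Lambda$, and halve $\eta$ in each round. The candidates in a round are the $H'\in\mathcal C$ with $\|H'-\widehat H\|_1\le\eta$. Take $\mathcal T$ as in Section 4, with $L=\mathcal O(\log(4\Lambda/\eta))$ large enough that $4\Lambda^2t_0\le\eta/72$.

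For a candidate $H'$, put $U_t(H')=e^{-\mathrm i(H'-\widehat H)t}$ and
$$|\Psi(H')\rangle=\bigotimes_{t\in\mathcal T}\left(\frac{|0\rangle|\Omega\rangle+|1\rangle(U_t(H')\otimes\mathbb I)|\Omega\rangle}{\sqrt2}\right)^{\otimes288/(\eta t)}.$$
By controlization and Trotterization, as in Lemma 3.2 with $k=0$, we can prepare $|\Psi(H)\rangle$ to arbitrary accuracy in forward time $288L/\eta$.

Suppose $\|H-H'\|_1>\eta/2$. Apply (4) with $K=H-\widehat H$, $C=H'-\widehat H$, and $J=\mathbb I$. This gives $\eta^2/4\le9\eta(Q+\eta/72)$, so $Q\ge\eta/72$. With $z=\tau(U_t(H)^\dagger U_t(H'))$, a single tensor factor has squared overlap
$$\frac{|1+z|^2}4\le\frac{1+\operatorname{Re}z}2=1-\frac14\|U_t(H)-U_t(H')\|_2^2.$$
Hence $|\langle\Psi(H)|\Psi(H')\rangle|^2\le e^{-72Q/\eta}\le1/e$.

Clifford classical shadows [HKP20] estimate the fidelities with all the candidate states to within $1/4$ from $\mathcal O(\log(|\mathcal C|/\delta'))$ copies, except with probability $\delta'$. The true Hamiltonian scores at least $3/4$. A candidate farther than $\eta/2$ from it scores at most $1/e+1/4<3/4$. The best-scoring candidate is therefore a valid $\widehat H$ for the next round.

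After $\lceil\log_2(2\Lambda/\epsilon)\rceil$ rounds we have $\eta\le\epsilon$. Let $\delta'$ be $\delta$ divided by this number. The factors $1/\eta$ sum to $\mathcal O(1/\epsilon)$, which gives the stated time. ∎

## References

[ACC+26] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996.

[ACE+25] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, P. Sinha. Nearly optimal algorithms to learn sparse quantum Hamiltonians in physically motivated distances. arXiv:2509.09813.

[APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. J. ACM 47 (2000).

[BCE+26] A. Bluhm, M. C. Caro, F. Escudero Gutiérrez, J. Lee, A. Oufkir, C. Rouzé, M. Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809.

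[Ber14] D. W. Berry. High-order quantum algorithm for solving linear differential equations. J. Phys. A 47, 105301 (2014).

[BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305 (2002).

[BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Structure learning of Hamiltonians from real-time evolution. arXiv:2405.00082.

[CPF+10] M. Cramer et al. Efficient quantum state tomography. Nat. Commun. 1, 149 (2010).

[CW23] J. Castaneda, N. Wiebe. Hamiltonian learning via shadow tomography of pseudo-Choi states. arXiv:2308.13020.

[DOS24] A. Dutkiewicz, T. E. O'Brien, T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. Quantum 8 (2024).

[ELZ26] F. Escudero Gutiérrez, J. Lee, S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205.

[FG98] E. Farhi, S. Gutmann. Analog analogue of a digital quantum computation. Phys. Rev. A 57, 2403 (1998).

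[GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering follows arXiv:1806.01838.

[HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nat. Phys. 16, 1050 (2020).

[HMG+25] H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia, S. F. Yelin. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv:2502.11900.

[HTFS23] H.-Y. Huang, Y. Tong, D. Fang, Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. Phys. Rev. Lett. 130, 200403 (2023).

[KLY15] S. Kimmel, G. H. Low, T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. Phys. Rev. A 92, 062315 (2015).

[LM25] A. Liu, A. Moitra. Model stealing for any low-rank language model. STOC 2025.

[LMP13] M. Li, G. L. Miller, R. Peng. Iterative row sampling. FOCS 2013.

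[LMR14] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. Nat. Phys. 10, 631 (2014).

[NM24] M. Nibbi, C. B. Mendl. Block encoding of matrix product operators. arXiv:2312.08861.

[OKTM23] T. Odake, H. Kristjánsson, P. Taranto, M. Murao. Universal algorithm for transforming Hamiltonian eigenvalues. arXiv:2312.08848.

[OT10] I. Oseledets, E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. Linear Algebra Appl. 432 (2010).

[PS70] R. T. Powers, E. Størmer. Free states of the canonical anticommutation relations. Commun. Math. Phys. 16 (1970).

[SSV+05] C. Schön, E. Solano, F. Verstraete, J. I. Cirac, M. M. Wolf. Sequential generation of entangled multiqubit states. Phys. Rev. Lett. 95, 110503 (2005).

[ST25] S. D. Sinha, Y. Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. arXiv:2509.07937.

[ST26] M. Shin, Y. Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596.

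[TW25] E. Tang, J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.

[WKR+22] F. Wilde, A. Kshetrimayum, I. Roth, D. Hangleiter, R. Sweke, J. Eisert. Scalably learning quantum many-body Hamiltonians from dynamical data. arXiv:2209.14328.

[Zha25] A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. arXiv:2410.21635.

## A Finding a near-kernel from noisy norms

We use a chain of regularized forms, each of which preconditions the next. This device is familiar from spectral approximation [LMP13].

*Proof of Proposition 2.2.* For decreasing values $s=2^j\xi$, we maintain a symmetric matrix $M_s$ such that
$$\tfrac12(\Gamma+s^2\mathbb I)\preceq M_s\preceq\tfrac32(\Gamma+s^2\mathbb I).\tag{7}$$
At the least such $s\ge b$, the choice $M_s=s^2\mathbb I$ works.

Suppose (7) holds for some $s\ge\xi$, and let $V=M_s^{-1/2}$. Then $\|V\|\le\sqrt2/s$, and the spectrum of $V(\Gamma+s^2\mathbb I)V$ lies in $[2/3,2]$. Consequently
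$$\Gamma':=V\big(\Gamma+\tfrac{s^2}4\mathbb I\big)V\succeq\tfrac16\mathbb I.$$

Let $u$ be a standard basis vector or a sum of two distinct ones. Then $f(Vu)\le2$ and $\|Vu\|\le2/s$. One evaluation of $f$, after rescaling, gives $f(Vu)$ to within $1/(100r)$, and hence $f(Vu)^2$ to within $1/(24r)$. Polarization gives every entry of $\Gamma'$ to within $1/(16r)$.

The resulting symmetric estimate $\widehat\Gamma'$ satisfies $\|\widehat\Gamma'-\Gamma'\|\le1/16$, so $\frac12\Gamma'\preceq\widehat\Gamma'\preceq\frac32\Gamma'$. Thus $M_{s/2}=V^{-1}\widehat\Gamma'V^{-1}$ satisfies (7). Each halving uses $\mathcal O(r^2)$ evaluations.

Stop at $s=\xi/2$. Output an orthonormal eigenbasis of $M_s$, keeping the vectors with the $\min\{\rho,r\}$ largest eigenvalues. Since $\Gamma$ has rank at most $\rho$, the upper bound in (7) shows that every other eigenvalue is at most $3s^2/2$. For the corresponding eigenvectors, the lower bound in (7) gives $f(v)^2\le2s^2\le\xi^2$. ∎
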